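# The Limits of Explaining Neural Networks Through Succinct Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Every classifier on $\{0,1\}^n$ is explained by a group, in the sense that its label classes are the orbits of that group. Ensign, Neville, Paul and Venkatasubramanian started from this fact and showed that several kinds of invariants are NP-hard to find. We ask whether there is a compact explanation to be found at all. Call a group *succinct* if each of its elements has a polynomial-size circuit.

We show that if every perceptron with binary-encoded weights is explained by a succinct group, then $\mathrm{P}^{\#\mathrm{P}}=\Sigma_2^p$. The polynomial hierarchy still collapses if we allow polynomially many orbits and ignore a $2^{-n^c}$ fraction of the inputs, for any fixed $c>0$. When the classifier is available as a subroutine, we obtain an unconditional and tight bound. For almost every binary classifier, a group of invariants whose elements have circuits of size at most $2^{n/2}/100$, each making at most $q$ calls, has at least $2^n/(5q)$ orbits. In the other direction, if there are polynomially many labels, a succinct group that explains all but an inverse-polynomial fraction of the inputs can be found in randomized polynomial time.

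**Keywords:** Neural Networks, Group Actions, Counting Complexity, Lower Bounds

## 1. Introduction

Can a neural network be described by what it ignores? The invariant-based view of learning says that it can: some group of transformations leaves the output unchanged, and the network reports which orbit its input lies in.

Ensign et al. (2017) made this view precise. Their Lemma 3 attaches to every finite classifier a group whose orbits are the label classes. Its elements may take exponentially many bits to describe, so they turned to operators with short descriptions, such as permutations of the input bits, and proved that finding one is NP-hard. They concluded that the explanation is present in the network but difficult to extract.

This leaves a prior question open. Can Lemma 3 be improved so that every element of the group is efficiently computable? Hardness of search does not rule this out. One might spend a great deal of time finding the group once, and then use it cheaply. Counting permutations, as in their Appendix B.0.1, does not rule it out either, because many different groups explain the same classifier and we need only one.

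Ensign et al. also closed with two questions. They suggested that it should be hard to find any invariant operator that moves a significant fraction of the inputs, and they asked whether the invariants of a perceptron can be found efficiently.

### 1.1. Our Contributions

We prove two main lower bounds. Both apply to arbitrary finite groups, and both allow unlimited time to find the group and the circuits for its elements.

The first (Section 5) says that Lemma 3 has no succinct version, even for single perceptrons with binary-encoded weights, unless $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PH}=\Sigma_2^p$. If polynomially many orbits need only cover a $1-2^{-n^c}$ fraction of the inputs, the collapse is to $\Sigma_3^p$. Removing the complexity assumption would prove $\#\mathrm{P}\not\subseteq\mathrm{FP}/\mathrm{poly}$.

The second (Section 6) is unconditional. Let each group element be a circuit of size at most $2^{n/2}/100$ that calls the classifier at most $q$ times. Then almost every binary classifier forces at least $2^n/(5q)$ orbits, so passing from an input to its orbit saves at most $\log q+O(1)$ bits. For circuits of size $s\ge n$ in this range, the bound also holds for some threshold network of size $s^{O(1)}$.

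Section 4 shows that these bounds leave little room. For two labels, $2\lceil 2^n/q\rceil$ orbits are always achievable with $q$ calls and size $\mathrm{poly}(n,q)$. For polynomially many labels, one orbit per label can cover a $1-1/\mathrm{poly}(n)$ fraction of the inputs, and the group is easy to find. In particular, the first suggestion of Ensign et al. is false when operators are given as circuits and there are polynomially many labels.

Section 7 answers their second question: it is coNP-complete to decide whether a perceptron is invariant under some nontrivial permutation of its input bits.

## 2. Related Work

Earlier hardness results concern testing or finding invariants of a prescribed form. Maurer (2011) treats testing, and Ensign et al. (2017) treat search. Hume et al. (2026) reduce graph isomorphism to finding additional symmetries of an architecture. Shahverdi et al. (2026) show how a given symmetry of an identifiable network appears in its layers. We know of no earlier lower bound that ranges over all efficiently computable groups explaining a classifier.

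The closest work in complexity theory is on ranking. Computing lexicographic ranks in polynomial-time sets is $\#\mathrm{P}$-hard in general (Goldberg and Sipser, 1991; Hemachandra and Rudich, 1990). This obstructs one particular explanation, the group that rotates each class in lexicographic order. We must exclude all the others as well.

For this we use the principle that groups are easier to count than arbitrary sets. It appears in Mathon (1979), in the theorem of Babai (1992) that the order of a black-box group can be verified in $\mathrm{AM}\cap\mathrm{coAM}$, and recently in Le Gall et al. (2025). Our certificates adapt the subgroup-chain certificates and the cube construction of Babai and Szemerédi (1984). We certify orbit sizes directly, without an efficient multiplication rule for the descriptions of group elements.

The unconditional bound combines the coding lemma of Paturi et al. (1999) with the homomorphism test of Ben-Or et al. (2008). Its comparison of two nearby actions is in the spirit of work on stability (Becker and Chapman, 2023). The upper bounds use random shifts, as in Lautemann (1983), and a form of cycle walking (Black and Rogaway, 2002).

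Deciding whether two *specified* inputs of a perceptron are interchangeable is known to be coNP-complete (Matsui and Matsui, 2001). Section 7 is a short extension of that result, using the parameters of Chow (1961) and a gadget that removes all other symmetries.

## 3. Preliminaries

Let $D=\{0,1\}^n$ and $N=2^n$. A classifier is a map $\varphi$ from $D$ to a set of $L\le N$ labels. Its *classes* are the nonempty sets $\varphi^{-1}(\ell)$. A *perceptron* outputs $1$ if $\sum_i w_ix_i\ge\theta$ and $0$ otherwise, where the $w_i$ and $\theta$ are integers written in binary. We write $|\varphi|$ for the length of a network's description.

We identify each group element with the permutation that it induces on $D$.

**Definition 1 (Explanation)** *A group $G\le\mathrm{Sym}(D)$ is a* group of invariants *of $\varphi$ if $\varphi(gx)=\varphi(x)$ for all $g\in G$ and $x\in D$. Such a group* explains *$\varphi$ if its orbits are the classes. It $(K,\epsilon)$-explains $\varphi$ if some collection of at most $K$ orbits contains all but at most $\epsilon N$ inputs.*

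The *size* of a Boolean circuit is its length in a standard prefix-free encoding. There are at most $2^s$ circuits of size at most $s$, and each has at most $s$ gates. Up to polynomial factors, we could equally use threshold networks. An *oracle circuit* may also contain gates that evaluate $\varphi$, which we refer to as *calls*.

**Definition 2 (Succinct group)** *A group is $s$-succinct if each of its elements is computed by a circuit of size at most $s$. It is $(s,q)$-succinct relative to $\varphi$ if each element is computed by an oracle circuit of size at most $s$ with at most $q$ calls.*

In either case $|G|\le 2^s$. The circuits for different elements need not be related. Polynomial $s$ covers bit permutations, affine maps over $\mathbb F_2$, and every action $(g,x)\mapsto gx$ that has a polynomial-size circuit.

## 4. Some succinct invariants are easy to find

We begin with what can be achieved. The first construction applies the circle permutations of Ensign et al. inside small blocks.

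**Lemma 3** *For every $\varphi$ and $1\le q\le N$, there is an invariant $g$ such that $\langle g\rangle$ is $(\mathrm{poly}(n,q),q)$-succinct relative to $\varphi$ and has at most $L\lceil N/q\rceil$ orbits. An oracle circuit for $g$ can be written down in time $\mathrm{poly}(n,q)$.*

**Proof** Cut $D$ into consecutive intervals of length $q$, the last possibly shorter. Within each interval, let $g$ cyclically rotate the points of each label. This gives the bound on orbits.

To compute $g^kx$, evaluate $\varphi$ on the interval containing $x$. If $x$ has rank $i$ among the $j$ points there with its label, output the point of rank $i+k \bmod j$. The circuit needs only the residues $k\bmod j$ for $j\le q$. ■

If $q=\lceil 2L/\epsilon\rceil\le N$, then $g$ has at most $\epsilon N$ orbits, and so it moves at least a $1-\epsilon$ fraction of the inputs. Thus operators with large support are easy to find when $L$ is polynomial.

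Randomly chosen blocks let us join these small orbits together.

**Theorem 4** *Given oracle access to $\varphi$, each of the following can be constructed with success probability at least $1-2^{-n}$.*

1. *In time $\mathrm{poly}(n,L,1/\epsilon)$: an oracle circuit with $O(nL^2/\epsilon^2)$ calls for the action $(g,x)\mapsto gx$ of an abelian group that $(L,\epsilon)$-explains $\varphi$.*
2. *If every class has at least $\delta N$ points, in time $\mathrm{poly}(n,1/\delta)$: an oracle circuit with $O(n/\delta)$ calls for one permutation whose cycles are exactly the classes.*

**Proof** Let $B=2^b$. For each $u\in\{0,1\}^b$, choose an independent uniform $r_u\in\{0,1\}^{n-b}$. The blocks
$$D_v=\{(u,v\oplus r_u):u\in\{0,1\}^b\},\qquad v\in\{0,1\}^{n-b},$$
partition $D$. Order each block by $u$. Let $Y_{v,\ell}$ count the points of label $\ell$ in $D_v$. It is a sum of $B$ independent indicators and has mean $B\mu_\ell$, where $\mu_\ell=|\varphi^{-1}(\ell)|/N$. There are at most $4^n$ pairs $(v,\ell)$. If the value of $B$ chosen below exceeds $N$, we instead tabulate $\varphi$ and rotate its classes directly.

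For the first part, take the least $B\ge 24nL^2/\epsilon^2$ and put $t=\epsilon B/(4L)$. By Hoeffding's inequality, all $Y_{v,\ell}$ lie within $t$ of their means, except with probability $2e^{-3n}4^n\le 2^{-n}$. Set $c_\ell=\max(0,\lceil Y_{0,\ell}-2t\rceil)$. Then
$$c_\ell\le Y_{v,\ell}\le c_\ell+4t\qquad\text{for all }v.$$
Mark the first $c_\ell$ points of label $\ell$ in every block. At most $4tL=\epsilon B$ points per block are unmarked.

When $c_\ell>0$, number the marked points of label $\ell$ by block and then by position. This identifies them with $\mathbb Z_{M_\ell}$, where $M_\ell=c_\ell N/B$. Let $\prod_\ell\mathbb Z_{M_\ell}$ act by addition on marked points and fix the rest. Evaluating the action requires reading two blocks.

For the second part, take the least $B\ge 3n/\delta$. Every block meets every class, except with probability $4^ne^{-\delta B}\le 2^{-n}$. Send $x$ to the next point of its class in its block. If there is none, send it to the first such point of the cyclically next block. ■

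For a perceptron, a permutation whose cycles are the classes is always efficiently computable. We can decide whether a prefix extends to an input with a given label by maximizing or minimizing the remaining weighted sum. We can therefore compute the lexicographic successor within each class.

So succinct *generators* are often available. The lower bounds concern the group that they generate.

## 5. Explaining perceptrons succinctly collapses the polynomial hierarchy

**Theorem 5** *Suppose that, for some polynomial $r$, every perceptron $\varphi$ is explained by an $r(|\varphi|)$-succinct group. Then $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PH}=\Sigma_2^p$.*

**Proof** Computing $|\varphi^{-1}(1)|$ for a perceptron is $\#\mathrm{P}$-hard. Indeed, counting perfect matchings is $\#\mathrm{P}$-hard (Valiant, 1979). It reduces to counting SUBSET SUM solutions by using one digit per vertex, in a base large enough to prevent carries. The number of solutions of $w\cdot x=t$ is the difference of two perceptron counts.

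We will turn a succinct explanation into a short certificate for the size of a class. The certificate treats one prime at a time.

Let $p\le N$ be prime. Given maps $g_1,\dots,g_m:D\to D$, a *word of level $i$* is a product
$$g_i^{e_i}\cdots g_1^{e_1},\qquad 0\le e_1,\dots,e_i<p,$$
with exponents written in binary. The word of level $0$ is the identity. An index $i$ is *idle at $x$* if $g_ix=ux$ for some word $u$ of level $i-1$.

A *certificate for $p^k$* specifies an integer $m\ge k$ and, for each $i\le m$, the following data:

- circuits for $g_i,g_i^2,g_i^4,\dots,g_i^{2^n}$;
- words $u_{i0},\dots,u_{i,i-1}$ of level $i-1$.

The listed circuits let us evaluate every word, and every $g_i^p$, in time polynomial in the certificate's length. The certificate is *valid on $X\subseteq D$* if:

1. Each $g_i$ is injective, and each later circuit in its list computes the square of the preceding one.
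2. As maps on $D$, we have $g_i^p=u_{i0}$ for all $i$, and $g_jg_i=g_iu_{ij}$ for $1\le j<i$.
3. No $x\in X$ has more than $m-k$ idle indices.
4. Each $g_i$ maps $X$ into $X$.

**Lemma 6** *If a certificate for $p^k$ is valid on $X$, then $p^k$ divides $|X|$.*

**Proof** Let $P_i=\langle g_1,\dots,g_i\rangle\le\mathrm{Sym}(D)$. By condition 2, $P_{i-1}$ is normal in $P_i$ and has index $1$ or $p$. By induction, every element of $P_i$ is a word of level $i$.

The orbit $P_ix$ is a union of $P_{i-1}$-orbits of equal size, which are permuted transitively by $P_i/P_{i-1}$. Their number is $1$ or $p$. It is $1$ exactly when $g_ix\in P_{i-1}x$, that is, when $i$ is idle at $x$. Hence conditions 1 and 2 imply
$$|P_mx|=p^{\,m-\#\{i\,:\,i\text{ is idle at }x\}}.\tag{1}$$
By conditions 3 and 4, $X$ is a union of $P_m$-orbits whose sizes are divisible by $p^k$. ■

**Lemma 7** *Let $X$ be an orbit of an $s$-succinct group $G$, and let $p^k$ divide $|X|$, with $k\ge1$. Then some certificate for $p^k$ of length $\mathrm{poly}(n,s)$ is valid on $X$.*

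**Proof** Let $P$ be a Sylow $p$-subgroup of $G$. Choose a chain $1=P_0\lhd P_1\lhd\dots\lhd P_m=P$ with every index equal to $p$, and choose $g_i\in P_i\setminus P_{i-1}$. Then $k\le m\le s$. All powers of the $g_i$ lie in $G$, so they have circuits of size at most $s$. Every element of $P_{i-1}$ is a word of level $i-1$, so the required words exist. This gives conditions 1, 2 and 4.

For $x\in X$, let $G_x$ be its stabilizer. The order of $P\cap G_x$ divides the $p$-part of $|G_x|$. Therefore $|Px|=|P|/|P\cap G_x|$ is divisible by the $p$-part of $|G|/|G_x|=|X|$. Equation (1) now gives condition 3. ■

A certificate for an integer $1\le a\le N$ consists of its prime factorization and a certificate for each prime power in it. The factorization can be checked in polynomial time. If the certificate is valid on a nonempty set $X$, then $a$ divides $|X|$, and so $a\le|X|$.

Now suppose that we want to verify $|\varphi^{-1}(1)|=a_1$, where $0\le a_1\le N$. Put $a_0=N-a_1$ and $X_b=\varphi^{-1}(b)$. For each $b$ with $a_b>0$, guess a point of $X_b$ and a certificate for $a_b$, and check that the certificate is valid on $X_b$.

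This check is in coNP. A failure of condition 1, 2 or 4 is witnessed by one or two inputs. A failure of condition 3 is witnessed by an input, $m-k+1$ indices, and a word for each index.

If the check succeeds, then $a_b\le|X_b|$ for both $b$. The two sides have the same sum $N$, so both inequalities are equalities. Conversely, if $a_1$ is correct, the hypothesis and Lemma 7 provide certificates of polynomial length.

Thus the correctness of a perceptron count can be decided in $\Sigma_2^p$. Guessing and verifying all oracle answers gives $\mathrm{P}^{\#\mathrm{P}}\subseteq\Sigma_2^p$. Finally, $\mathrm{PH}\subseteq\mathrm{P}^{\#\mathrm{P}}$ by Toda (1991). ■

Some assumption is needed here. If $\#\mathrm{P}\subseteq\mathrm{FP}/\mathrm{poly}$, small circuits can count the members of a class that have a given prefix. They can then convert between points and ranks, so the group of rotations of the classes is succinct for every network with polynomially many labels. Using dynamic programming, the same argument gives succinct explanations for perceptrons with polynomially bounded weights.

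### 5.1. Approximate explanations also cause a collapse

One might hope to escape Theorem 5 by splitting each class into several orbits, or by giving up on a few inputs. Theorem 4 shows that giving up on an inverse-polynomial fraction is enough. A fraction $2^{-n^c}$ is not, unless the hierarchy collapses.

**Theorem 8** *Suppose that, for some polynomial $r$ and constant $c>0$, every perceptron $\varphi$ on $n$ inputs is $(r(|\varphi|),2^{-n^c})$-explained by an $r(|\varphi|)$-succinct group. Then $\mathrm{P}^{\#\mathrm{P}}=\mathrm{PH}=\Sigma_3^p$.*

**Proof** We first recall the cube construction of Babai and Szemerédi (1984). Let $|G|\le2^s$ and start with $C=\{1\}$. While some $h\in G$ lies outside $C^{-1}C$, replace $C$ by $C\cup Ch$. Each step doubles $|C|$, so after at most $s$ steps we have $G=C^{-1}C$. It follows that there are $h_1,\dots,h_d\in G$, with $d\le2s$, such that
$$G=\{h_1^{e_1}\cdots h_d^{e_d}:e\in\{0,1\}^d\}.$$

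Given a perceptron on $m$ inputs, add inputs of weight zero until there are $n=(m+1)^{\lceil1/c\rceil}$. Call the result $\varphi$. Its number of accepted inputs is $Q=2^{n-m}$ times the original number, and $2^{-n^c}N<Q$.

Guess circuits $h_1,\dots,h_d$, points $x_1,\dots,x_K$, and positive integers $a_1,\dots,a_K$ with certificates, all of polynomial total length. Define
$$X_j=\{h_1^{e_1}\cdots h_d^{e_d}x_j:e\in\{0,1\}^d\}.$$
Check that:

- the sets $X_j$ are pairwise disjoint, and $\varphi$ is constant on each;
- the certificate for $a_j$ is valid on $X_j$;
- $\sum_j a_j>N-Q$.

Condition 4 says that, for every exponent vector $e$, some exponent vector $e'$ names the image under $g_i$ of the point named by $e$. This is a $\Pi_2^p$ statement. All the other checks are in coNP. The whole procedure is therefore a $\Sigma_3^p$ computation.

Some guess succeeds: take the $X_j$ to be the promised orbits and apply Lemma 7. For any successful guess, let $A_b$ be the sum of the $a_j$ with $\varphi(x_j)=b$. By Lemma 6, $A_b\le|\varphi^{-1}(b)|$. Hence
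$$A_1\le|\varphi^{-1}(1)|\le N-A_0<A_1+Q.$$
The original count is therefore $\lceil A_1/Q\rceil$. We conclude as in Theorem 5. ■

### 5.2. With many labels, no assumption is needed

**Proposition 9** *Let $n\ge6$ be even, and let $\varphi(u,v)=\max(u,v)$ on pairs of $n/2$-bit integers. If an $s$-succinct group explains $\varphi$, then $s\ge2^{n/2}$.*

**Proof** Put $M=2^{n/2}$. The classes have sizes $1,3,\dots,2M-1$, and each size divides $|G|$. Hence
$$2^s\ge|G|\ge\frac{\mathrm{lcm}(1,\dots,2M)}{2M}\ge\frac1{2M}\binom{2M}{M}\ge\frac{4^M}{4M^2}\ge2^M.$$
Here we used the standard fact that every prime power dividing $\binom{2M}{M}$ is at most $2M$. ■

## 6. Succinct groups leave almost every classifier with many orbits

Theorem 8 gives evidence against polynomially many orbits. Could a succinct group still achieve a large compression, say from $2^n$ inputs to $2^{n/2}$ orbits? We show that, for a typical classifier used as a subroutine, the simple construction of Lemma 3 is optimal up to a constant factor.

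**Theorem 10** *Let $s$ be an integer with $1\le s\le 2^{n/2}/100$. For all but a $2^{-s}$ fraction of the classifiers $\varphi:D\to\{0,1\}$, the following holds for every integer $q\ge1$. Every group of invariants of $\varphi$ that is $(s,q)$-succinct relative to $\varphi$ has at least $2^n/(5q)$ orbits.*

**Proof** The idea is to change the label of one input. For most choices of that input, the same circuits still describe approximately an action of $G$, which we can correct to an exact action. If there are few orbits, the corrected action has the same orbit sizes and labels as before. This is impossible, because the class sizes have changed.

For $\psi:D\to\{0,1\}$, let $\Gamma(\psi)$ be the group of all permutations of $D$ that preserve $\psi$. Let $\psi^y$ denote $\psi$ with its value at $y$ flipped. Call a triple of oracle circuits $(C_1,C_2,C_3)$ *consistent with $\psi$* if
$$C_1^\psi,C_2^\psi,C_3^\psi\in\Gamma(\psi)\qquad\text{and}\qquad C_1^\psi C_2^\psi=C_3^\psi.$$
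The point $y$ *breaks* such a triple if the triple is not consistent with $\psi^y$. Call $\psi$ *$s$-stable* if every consistent triple of circuits of size at most $s$ is broken by fewer than $12s^2$ points.

**Lemma 11** *A uniformly random classifier is $s$-stable with probability at least $1-2^{-s}$.*

**Proof** Fix a triple. Consistency is the conjunction of the following conditions, over all $i$ and all inputs $x\ne x'$:
$$C_i^\psi(x)\ne C_i^\psi(x'),\qquad \psi(C_i^\psi(x))=\psi(x),\qquad C_1^\psi(C_2^\psi(x))=C_3^\psi(x).$$
Each is decided by a decision tree of depth at most $3s$ in the $N$ values of $\psi$. Consistency is therefore expressed by a CNF of width at most $w=3s$.

Call a variable *critical* for a satisfying assignment if flipping it falsifies the formula. The coding lemma of Paturi et al. (1999) says that a width-$w$ CNF on $N$ variables has at most $2^{N-t/w}$ satisfying assignments with at least $t$ critical variables.

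We recall its proof. Assign the variables in random order. Use the forced value when the current variable occurs in a clause that has become a unit clause, and a random value otherwise. Along a fixed satisfying assignment, each critical variable is forced with probability at least $1/w$ over the order. By convexity, an assignment with at least $t$ critical variables is produced with probability at least $2^{-N+t/w}$. These probabilities sum to at most one.

Take $t=12s^2$. The probability that our triple is consistent and is broken by at least $t$ points is at most $2^{-4s}$. There are at most $2^{3s}$ triples. ■

The correction step uses the following published result. For this formulation, see also Aaronson and Kuperberg (2007, Propositions 5.2 and 5.3).

**Lemma 12 (Ben-Or et al., 2008)** *Let $G$ and $H$ be finite groups. If $f:G\to H$ satisfies $f(g)f(h)=f(gh)$ for at least $9/10$ of the pairs $(g,h)$, then some homomorphism $\rho:G\to H$ agrees with $f$ on at least $9/10$ of $G$.*

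The next lemma compares the corrected action with the original one.

**Lemma 13** *Let $G\le\mathrm{Sym}(D)$, let $\rho:G\to\mathrm{Sym}(D)$ be a homomorphism, and let $x\in D$. Suppose that $\rho(g)x=gx$ for more than half of the $g\in G$. Then $|\rho(G)x|=|Gx|$, and more than half of the points of $\rho(G)x$ lie in $Gx$.*

**Proof** Let $Z=\{g:\rho(g)x=gx\}$. For any $h\in G$, there is a $g$ with both $g$ and $gh$ in $Z$. For this $g$,
$$hx=x\iff ghx=gx\iff\rho(g)\rho(h)x=\rho(g)x\iff\rho(h)x=x.$$
The two stabilizers of $x$ coincide, so the two orbits have the same size. For uniform $g$, the point $\rho(g)x$ is uniform on $\rho(G)x$, and it lies in $Gx$ whenever $g\in Z$. ■

Now let $\varphi$ be $s$-stable. Let $G$ be a group as in the theorem, and fix a circuit $C_g$ of size at most $s$ with at most $q$ calls for each $g\in G$. Choose representatives $x_1,\dots,x_K$ of all the orbits. Suppose for a contradiction that $K<N/(5q)$.

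We exclude two kinds of points $y$.

1. Exclude $y$ if it breaks $(C_g,C_h,C_{gh})$ for more than $1/10$ of the pairs $(g,h)$. All these triples are consistent with $\varphi$. By stability and averaging, at most $120s^2\le0.012N$ points are excluded.
2. Exclude $y$ if, for some $j$, either $y=x_j$ or the computation $C_g^\varphi(x_j)$ queries $y$ for more than $1/4$ of the $g\in G$. For each $j$, fewer than $4q$ points are queried this often. Hence at most $4qK<0.8N$ points are excluded.

Fix a point $y$ that remains, and put $\psi=\varphi^y$. Define $f:G\to\Gamma(\psi)$ by setting $f(g)=C_g^\psi$ if this map belongs to $\Gamma(\psi)$, and $f(g)=1$ otherwise.

At least $9/10$ of the pairs give unbroken triples, and these pairs satisfy $f(g)f(h)=f(gh)$. Moreover, if $C_g^\psi\notin\Gamma(\psi)$, then every pair $(g,h)$ gives a broken triple. So $f(g)=C_g^\psi$ for at least $9/10$ of the $g$. Lemma 12 therefore gives a homomorphism $\rho:G\to\Gamma(\psi)$ with
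$$\rho(g)=C_g^\psi\quad\text{for at least }4/5\text{ of the }g\in G.$$

If $C_g^\varphi(x_j)$ does not query $y$, then $C_g^\psi(x_j)=gx_j$. Thus, for every $j$, we have $\rho(g)x_j=gx_j$ for at least a $4/5-1/4>1/2$ fraction of the $g$.

By Lemma 13, the orbit $O_j=\rho(G)x_j$ has size $|Gx_j|$, and a strict majority of its points lie in $Gx_j$. The sets $Gx_j$ are disjoint, so the orbits $O_j$ are distinct and hence disjoint. Their sizes sum to $N$, so they partition $D$.

Finally, $\psi$ is constant on $O_j$, with value $\psi(x_j)=\varphi(x_j)$. Hence
$$|\psi^{-1}(1)|=\sum_{j:\varphi(x_j)=1}|O_j|=\sum_{j:\varphi(x_j)=1}|Gx_j|=|\varphi^{-1}(1)|.$$
But $\psi$ and $\varphi$ differ at exactly one point. ■

This gives an exponential separation between a generator and its powers. Almost every classifier has two classes of density at least $1/3$. By Theorem 4, they are the cycles of a permutation with a polynomial-size oracle circuit. By Theorem 10, every permutation with these two cycles has a power that needs oracle circuits of size $\Omega(2^{n/2})$.

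### 6.1. The bound also holds for networks

A random classifier has no small network. However, the proof needs only limited randomness.

**Corollary 14** *For every integer $s$ with $n\le s\le2^{n/2}/100$, some threshold network $\varphi$ of size $s^{O(1)}$ satisfies the conclusion of Theorem 10.*

**Proof** It suffices to find an $s$-stable network. Instability of $\psi$ says that there are a triple and a set $Y$ of $12s^2$ points such that the triple's CNF accepts $\psi$ and rejects $\psi^y$ for every $y\in Y$. This is expressed by a depth-four circuit of size $2^{O(ns^2)}$ in the values of $\psi$. By Lemma 11, the circuit accepts a uniform $\psi$ with probability at most $1/2$.

Braverman (2010) proved that, for fixed depth and size $S$, every $(\log S)^{O(1)}$-wise independent distribution of unbiased bits gives the same acceptance probability as the uniform distribution to within $1/3$. So for some $k=s^{O(1)}$, every $k$-wise independent family contains an $s$-stable classifier.

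One output bit of a random polynomial of degree less than $k$ over $\mathbb F_{2^n}$ gives such a family. Each member has a threshold network of size $\mathrm{poly}(k,n)$. ■

The network here is larger than the circuits that try to explain it, although they may call it. Theorems 5 and 8 address circuits that are polynomially larger than the network.

## 7. Finding an invariant permutation of a perceptron is hard

We return to the original search problem of Ensign et al., whose reduction uses $n+3$ threshold gates. One gate is enough, even for the decision version.

**Problem 7.1 (PERCEPTRONP)** ***Input:*** *A perceptron $\varphi$ on $\{0,1\}^n$.*

***Output:*** *Whether $\varphi$ is invariant under some nonidentity permutation of its input bits.*

**Theorem 15** PERCEPTRONP *is coNP-complete.*

**Proof** Sort the weights so that $w_1\le\dots\le w_n$. A set $S\subseteq[n]\setminus\{i,i+1\}$ *separates* the pair $i,i+1$ if
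$$w(S)+w_i<\theta\le w(S)+w_{i+1}.$$
If no set separates the pair, its transposition is an invariant.

Let $c_i$ count the accepted inputs with $x_i=1$. Then $c_{i+1}-c_i$ is the number of sets that separate $i,i+1$. Every invariant permutation preserves the $c_i$. Hence there is no nontrivial invariant exactly when every consecutive pair is separated. This proves membership in coNP.

For hardness, take a SUBSET SUM instance with target $t$ and positive integers $a_1<\dots<a_m\le t/3$, where $\sum_i a_i\ge t$. This restriction remains NP-hard. To see this, start from EXACT COVER BY 3-SETS with $m$ distinct triples in $\{0,\dots,3k-1\}$ and $k\ge6$. Put $\beta=m+1$, encode a triple $T$ by $\beta^{3k}+\sum_{e\in T}\beta^e$, and let $t=k\beta^{3k}+\sum_{e<3k}\beta^e$. Instances whose total is below $t$ can be replaced by a fixed negative instance.

Let $\theta=2t+1$, and give the perceptron the weights
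$$0<1<2a_1<\dots<2a_m<\theta-2a_m<\dots<\theta-2a_1.$$
There are three kinds of consecutive pairs $w<w'$.

1. **The pair $2a_m,\ \theta-2a_m$.** Add $2a_1,2a_2,\dots$ until the sum first reaches $2a_m$. This happens before $2a_m$ itself is used, because $\sum_{i<m}a_i\ge t-a_m\ge a_m$. The resulting sum is below $4a_m<\theta-2a_m$, so this set separates the pair.
2. **Any other pair except $0,1$.** The single input of weight $\theta-w'$ separates it.
3. **The pair $0,1$.** A separating set must have weight exactly $2t$. Two weights of the form $\theta-2a_i$ already exceed this, and exactly one makes the sum odd. So a separating set exists if and only if some of the $a_i$ sum to $t$.

The perceptron has a nontrivial invariant exactly when the SUBSET SUM instance has no solution. ■

## 8. Conclusions and Future Work

Explaining a classifier by a group commits us to the exact sizes of its classes. That commitment is the source of both main lower bounds. For perceptrons, a succinct group would certify a $\#\mathrm{P}$-hard count. For a random classifier, a succinct group with few orbits would fail to notice that the count had changed by one. When there are polynomially many labels, discarding an inverse-polynomial fraction of the inputs removes the difficulty.

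Two gaps remain. For a $(2,\epsilon)$-explanation of a random binary classifier with inverse-polynomial $\epsilon$, Theorem 10 shows that polynomial-size circuits need $\Omega(1/\epsilon)$ calls, while Theorem 4 uses $O(n/\epsilon^2)$. We also do not know whether a standard complexity assumption gives one family of polynomial-size networks for which every succinct group of invariants has $2^n/\mathrm{poly}(n)$ orbits.
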